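# When Is the Sample Quadratic Discriminant Function Better than Random Guessing for Large Dimension and Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the two misclassification probabilities of the sample quadratic discriminant function (SQDF), with cut-off zero, add up to less than one. We assume that the dimension $p$ is sufficiently large and that its ratios to the sample sizes $N_1,N_2$ stay away from $0$ and $1$. No condition is put on the two normal populations. We prove that the sum is less than one for every pair of distinct populations if and only if $N_1=N_2$. For unequal sample sizes, the largest excess over one is $O(p^{-1/2})$. This order is attained exactly when $|N_1-N_2|$ is of order $\sqrt p$, and we determine the constant.

*Mathematics Subject Classification.* Primary 62H30, secondary 62E20.

*Key words and phrases.* Large deviations, Large dimension and sample sizes, Misclassification probability, Rearrangement inequality, Sample quadratic discriminant function.

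## 1. Introduction

An observation $\boldsymbol x$ is to be assigned to $\Pi_1:\mathrm N_p(\boldsymbol\mu_1,\Sigma_1)$ or $\Pi_2:\mathrm N_p(\boldsymbol\mu_2,\Sigma_2)$, where $\Sigma_1,\Sigma_2$ are positive definite. Independent training samples of sizes $N_1,N_2$ give sample means $\bar{\boldsymbol x}_i$ and sample covariance matrices $S_i$, with divisors $n_i=N_i-1$. The SQDF is

$$Q=(\boldsymbol x-\bar{\boldsymbol x}_1)'S_1^{-1}(\boldsymbol x-\bar{\boldsymbol x}_1)-(\boldsymbol x-\bar{\boldsymbol x}_2)'S_2^{-1}(\boldsymbol x-\bar{\boldsymbol x}_2)+\log|S_1S_2^{-1}|,\tag{1.1}$$

and $\boldsymbol x$ is assigned to $\Pi_2$ when $Q>0$. Let $\mathrm P(2|1)$ and $\mathrm P(1|2)$ be the misclassification probabilities, averaged over the training samples. We study the *advantage*

$$A=1-\mathrm P(2|1)-\mathrm P(1|2).\tag{1.2}$$

A rule that ignores $\boldsymbol x$ has $A=0$. With known parameters, the advantage of the quadratic rule is the total variation distance between the populations. Does it remain positive when the parameters are estimated?

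The question is suggested by Matsumoto and Wakaki [7], who expand $\mathrm P(2|1)$ for large dimension and samples. In their simulations this probability often exceeds $1/2$. In one setting it rises from $0.565$ to $0.628$ as $p$ goes from $10$ to $30$. An expansion in powers of $p^{-1/2}$ cannot decide whether $\mathrm P(1|2)$ compensates, because there are pairs for which $\mathrm P(2|1)\to1$ and $\mathrm P(1|2)\to0$ exponentially fast (Section 3.1).

For a common covariance matrix, Das Gupta (1965, 1974) obtained exact optimality and monotonicity properties of sample classification rules. For unequal covariance matrices, Yang and Cheng (2018) studied limiting error rates when $p$ is proportional to the sample sizes, under conditions on the populations. Bejaoui et al. (2020) showed that a regularized quadratic rule with unbalanced samples sends nearly all observations to one class. Such limits do not determine the sign of $A$ when $A\to0$. Bleakley and Ramdas (2026) asked when chance can be beaten with one training observation per class, and treated the nearest neighbour rule for univariate normal populations with unequal variances. We know of no result on the sign of (1.2) over all pairs of populations.

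We prove the following when $p$ is sufficiently large and $p/n_i$ is bounded away from $0$ and $1$.

- $A>0$ for all pairs of distinct populations if and only if $N_1=N_2$ (Theorem 2.1). One extra training observation destroys the property.
- When $0<|N_1-N_2|=o(p)$, failure is possible essentially just when the bias of $\log|S_i|$ reverses the order of $|\Sigma_1|$ and $|\Sigma_2|$ (Theorem 2.2).
- For unequal sample sizes, $A\ge-Cp^{-1/2}$ uniformly in the populations, and the worst case has an explicit limit (Theorem 2.3).

The main step is a rearrangement argument. When the sample sizes are nearly equal and the geometric mean eigenvalues $|\Sigma_i|^{1/p}$ are close, it shows that concentric populations with proportional covariance matrices are least favourable, up to a negligible error. Section 2 contains the theorems and their proofs, Section 3 gives examples and comments, and the Appendix proves the local estimates.

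## 2. The sum of the misclassification probabilities

We fix $\nu_0\in(0,1/2)$ and assume throughout that

$$\nu_0\le p/n_i\le1-\nu_0\qquad(i=1,2),\tag{2.1}$$

and that $p$ is large. Positive constants $c,C$ depend only on $\nu_0$ unless stated otherwise. The symbols $O$, $o$ and $\asymp$ are uniform in the populations and in the sample sizes satisfying (2.1). We write $\phi,\Phi$ for the standard normal density and distribution function, and $\mathrm P_i,\mathrm E_i$ when $\boldsymbol x$ comes from $\Pi_i$. Put

$$L=\log\frac{|\Sigma_2|}{|\Sigma_1|},\quad l=\frac Lp,\quad\lambda=e^l,\quad b=L-\mathrm E\log\frac{|S_2|}{|S_1|},$$

$$m_i=n_i-p+1,\quad\kappa_i=\frac{n_i}{m_i},\quad l^*=\log\frac{\kappa_2}{\kappa_1},\quad\rho(\nu)=-\log(1-\nu)-\nu .$$

### 2.1. Conditional distribution of the SQDF

Let

$$s=(\boldsymbol x-\boldsymbol\mu_1)'\Sigma_1^{-1}(\boldsymbol x-\boldsymbol\mu_1),\qquad t=(\boldsymbol x-\boldsymbol\mu_2)'\Sigma_2^{-1}(\boldsymbol x-\boldsymbol\mu_2).$$

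The ellipsoids $\{t\le y\}$ and $\{s\le\lambda y\}$ have the same volume. Among sets of a given volume, an upper level set of a density has the largest probability. Hence

$$\mathrm P_1(t\le y)\le\mathrm P(\chi_p^2\le\lambda y),\qquad\mathrm P_2(s\le y)\le\mathrm P(\chi^2_p\le y/\lambda).\tag{2.2}$$

Take independent variables $V_{ik}\sim\chi^2_{n_i-p+k}$ $(k=1,\dots,p)$ and $\boldsymbol\xi_i=(\xi_{i1},\dots,\xi_{ip})'\sim\mathrm N_p(\mathbf 0,I_p)$, independent of $\boldsymbol x$. Write $V_i=V_{i1}$ and $a_i=n_i/V_i$, and define

$$\hat s=s-2\sqrt{s/N_1}\,\xi_{11}+|\boldsymbol\xi_1|^2/N_1,\qquad\hat t=t-2\sqrt{t/N_2}\,\xi_{21}+|\boldsymbol\xi_2|^2/N_2.$$

Let $U$ and $Z$ be $\log(a_1/a_2)$ and $\sum_{k=2}^p\log(V_{2k}/V_{1k})$, each centred at its mean. The next lemma is Lemma 2.2 of [7], stated conditionally on $\boldsymbol x$. It follows from rotation invariance and Bartlett's decomposition (Muirhead (1982)).

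**Lemma 2.1.** *Given $\boldsymbol x$, the SQDF is distributed as $Y-Z$, where*

$$Y=a_1\hat s-a_2\hat t-U-(L-b).$$

*Moreover $b=\sum_{k=1}^p\mathrm E\{\log(V_{1k}/n_1)-\log(V_{2k}/n_2)\}$.*

Since $\frac{d}{dk}\mathrm E\log\chi^2_k=k^{-1}+O(k^{-2})$, we have

$$b=\int_{n_2}^{n_1}\{\rho(p/n)+O(p^{-1})\}\,dn,\qquad pl^*=\int_{n_2}^{n_1}\Big\{\frac{(p/n)^2}{1-p/n}+O(p^{-1})\Big\}dn.\tag{2.3}$$

The series $\rho(\nu)=\sum_{k\ge2}\nu^k/k$ gives $2\rho(\nu)\le\nu^2/(1-\nu)$ and $\int_0^1\rho(\nu)\nu^{-2}d\nu=1$. Thus, for $n_1>n_2$,

$$b\asymp n_1-n_2,\qquad0<b<p,\qquad b\le\{\tfrac12+o(1)\}\,pl^*.\tag{2.4}$$

Let $q$ be the density of $Z$. It is positive, and the Appendix shows that for every fixed $K$ and large $p$,

$$q(y)+|q'(y)|\le C_Ke^{-K|y|}.\tag{2.5}$$

Regarding $s,t$ as free variables, define

$$G(s,t)=\mathrm P(Y>Z),\qquad g(s,t)=\mathrm E\,q(Y).$$

These functions depend on the populations only through $L$, and $A=\mathrm E_2G-\mathrm E_1G$. By the stochastic monotonicity of the noncentral chi-square distribution, $G$ is strictly increasing in $s$ and strictly decreasing in $t$. If $n_1=n_2$ and $L=0$, then $G(s,s)=1/2$.

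Put $\Delta_0=|L|+|n_1-n_2|$ and $\Delta=\Delta_0+|s-t|$. With subscripts denoting partial derivatives, we have for all $s,t\ge0$

$$|G_s|+|G_t|\le Cp,\qquad|sG_s+tG_t|\le Cp^2(1+s+t)\Delta.\tag{2.6}$$

To see this, write $N_1\hat s$ and $N_2\hat t$ as Poisson mixtures of central chi-square variables, with Poisson means $N_1s/2$ and $N_2t/2$. Each differentiation in $s$ or $t$ costs a factor $O(p)$, and one differentiation in $L$ costs at most $\sup q$. This proves the first bound, and also the second when $\Delta\ge1$. If $\Delta<1$, then $n_1=n_2$, so $sG_s+tG_t$ vanishes at $s=t$, $L=0$, and the mean value theorem applies.

Finally, put

$$M=\kappa_1s-\kappa_2t-L+b,\qquad v=2\kappa_1^2s^2/m_1+2\kappa_2^2t^2/m_2.$$

In the range of the next lemma, $|M|\le C\Delta$ and $v\asymp p$. The lemma is proved in the Appendix.

**Lemma 2.2.** *Fix $B>1$, and allow the constants to depend on $B$. The following hold uniformly for $s,t\in[p/B,Bp]$ and $|L|\le p$.*

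(i) $cp^{-1/2}e^{-CM^2/p}\le g\le Cp^{-1/2}e^{-cM^2/p}$, *and* $g=v^{-1/2}\phi(M/\sqrt v)+o(p^{-1/2})$.

(ii) $sG_s+tG_t=\{L-b+o(1)\Delta\}\,g$.

(iii) *There is $\delta_0\in(0,1)$ such that $2|G_{st}|\le\min(G_s,-G_t)$ whenever $\Delta\le\delta_0p$.*

### 2.2. Reduction to proportional covariance matrices

By the *proportional pair* we mean $\mathrm N_p(\mathbf 0,I_p)$ and $\mathrm N_p(\mathbf 0,e^lI_p)$. Let $A_0(l)$ be its advantage. By affine invariance, $A=A_0(l)$ whenever $\boldsymbol\mu_1=\boldsymbol\mu_2$ and $\Sigma_2=e^l\Sigma_1$.

**Lemma 2.3.** *Let $R\sim\chi_p^2$. There is a constant $B$ such that, uniformly for $|l|\le1$,*

$$A_0(l)=l\,\bar g\,\{L-b+o(1)\Delta_0\},\tag{2.7}$$

*where*

$$\bar g=\int_0^1\mathrm E\big[g(e^{wl}R,e^{(w-1)l}R);\ p/B\le R\le Bp\big]dw\ \ge\ cp^{-1/2}e^{-C\Delta_0^2/p}.\tag{2.8}$$

*Proof.* The pair $(s,t)$ is distributed as $(R,R/\lambda)$ under $\Pi_1$ and as $(\lambda R,R)$ under $\Pi_2$. Therefore

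$$A_0(l)=l\int_0^1\mathrm E\big[(sG_s+tG_t)(e^{wl}R,e^{(w-1)l}R)\big]dw.$$

Along this path $\Delta\le C\Delta_0(1+R/p)$. Applying Lemma 2.2(i) on $p/2\le R\le2p$ gives (2.8), with constants independent of $B\ge2$. In particular $\bar g\ge e^{-Cp}$.

By (2.6) and the chi-square tail bounds, we can choose $B$ so large that the event $R\notin[p/B,Bp]$ contributes $o(1)|l|\Delta_0\bar g$. On its complement we apply Lemma 2.2(ii). ∎

The next proof uses the rearrangement principle for functions with a mixed derivative of constant sign (Lorentz (1953), Tchen (1980)). Here that sign is known only on a square, so we first construct a minorant to which the principle applies globally.

**Lemma 2.4.** *There is $\delta>0$ such that, if $|l|\le\delta$ and $|n_1-n_2|\le\delta p$, then every pair of populations with $L=pl$ satisfies*

$$A\ge A_0(l)-l^2e^{-cp}.$$

*Proof.* Put $u=t+L$. Normalize Lebesgue measure so that the two population densities are $e^{-s/2}$ and $e^{-u/2}$. The volumes of $\{s\le y\}$ and $\{u\le y\}$ then depend on the populations only through $L$. Define $\tilde G(s,u)=G(s_+,(u-L)_+)$ on $\mathbf R^2$. Then $A=\int H(s,u)\,d\boldsymbol x$, where

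$$H(s,u)=(e^{-u/2}-e^{-s/2})\tilde G(s,u)=\frac12\int_u^se^{-y/2}\tilde G(s,u)\,dy.$$

Take $\delta_0$ from Lemma 2.2 with $B=2$. Set $\delta_1=\delta_0/4$, $\delta=\delta_1/10$ and $W=[(1-\delta_1)p,(1+\delta_1)p]$. On $W^2$ we have $\Delta\le\delta_0p$, so Lemma 2.2(iii) gives

$$H_{su}=-e^{-u/2}\big(\tfrac12G_s-G_{st}\big)-e^{-s/2}\big(-\tfrac12G_t+G_{st}\big)\le0.\tag{2.9}$$

Let $\bar s,\bar u$ be the points of $W$ nearest to $s,u$, and define

$$H_*(s,u)=H(\bar s,\bar u)+\frac12\int_u^s1_{\{y\notin W\}}e^{-y/2}\tilde G(y,y)\,dy.\tag{2.10}$$

Thus $H_*$ arises from the integral for $H$ by replacing $\tilde G(s,u)$ with $\tilde G(\bar s,\bar u)$ for $y\in W$, and with $\tilde G(y,y)$ for $y\notin W$. If $u<s$, both replacements lower the integrand. If $u>s$, both raise it, and the orientation is reversed. Hence $H\ge H_*$.

We claim that, for given $L$, the proportional pair minimizes $\int H_*\,d\boldsymbol x$. The second term of (2.10) integrates to

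$$\frac12\int_{y\notin W}e^{-y/2}\tilde G(y,y)\big[\mathrm{vol}\{u\le y\}-\mathrm{vol}\{s\le y\}\big]dy,$$

which depends only on $L$. For the first term, let $r$ be the right endpoint of $W$. Since $H(r,r)=0$,

$$H(\bar s,\bar u)=H(\bar s,r)+H(r,\bar u)+\iint_{W^2}H_{su}(y,y')\,1_{\{s\le y,\ u\le y'\}}\,dy\,dy'.$$

The first two summands have compact support in $\boldsymbol x$, and their integrals depend only on $L$. The third integrates to $\iint H_{su}\,\mathrm{vol}\{s\le y,u\le y'\}$. The volume of this intersection is at most the smaller of the two volumes, with equality for concentric balls. The claim now follows from (2.9).

It remains to bound $\int(H-H_*)\,d\boldsymbol x$ for the proportional pair. The integrand vanishes on $W^2$, and by (2.6) it is at most

$$Cp\,(s-u)^2(e^{-s/2}+e^{-u/2}).$$

For this pair $|s-u|=|(\lambda-1)t-pl|\le C|l|(t+p)$. Also, $(s,u)\notin W^2$ forces both $|s-p|$ and $|t-p|$ to exceed $\delta_1p/2$. Since $s\sim\chi_p^2$ under $\Pi_1$ and $t\sim\chi^2_p$ under $\Pi_2$, the integral is at most $l^2e^{-cp}$. ∎

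### 2.3. Large deviations

In this subsection we consider an arbitrary sequence of problems with $p\to\infty$, $p/n_i\to\nu_i$ and $l\to l_\infty\in[-\infty,\infty]$. We identify $Q$ with $Y-Z$, and put

$$\alpha_1=\kappa_1-\kappa_2e^{-l}-l+b/p,\qquad\alpha_2=\kappa_1e^l-\kappa_2-l+b/p.\tag{2.11}$$

**Lemma 2.5.** *If $\nu_1\ne\nu_2$ or $l_\infty\neq0$, then at least one misclassification probability tends to zero exponentially fast. If $l_\infty=\pm\infty$, then both do.*

*Proof.* Fix $\varepsilon>0$. Under $\Pi_1$, (2.2), (2.5) and the chi-square tail bounds give, outside an event of exponentially small probability,

$$s\le(1+\varepsilon)p,\quad t\ge(1-\varepsilon)p/\lambda,\quad|a_i-\kappa_i|\le\varepsilon,\quad|\boldsymbol\xi_i|^2\le2p,\quad|Z|\le\varepsilon p.$$

Then $|\sqrt{\hat s}-\sqrt s|$ and $|\sqrt{\hat t}-\sqrt t|$ are at most $2$, so $Q/p\le\alpha_1+C\varepsilon(1+e^{-l})$. In the same sense, $Q/p\ge\alpha_2-C\varepsilon(1+e^l)$ under $\Pi_2$. This settles the case $l_\infty=\pm\infty$.

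For finite $l_\infty$, replace the quantities in (2.11) by their limits. It suffices to exclude $\alpha_2\le0\le\alpha_1$. By symmetry assume $\nu_1\le\nu_2$, so that $l^*\ge0$. Since

$$\alpha_2-\alpha_1=(1-e^{-l})(\kappa_1e^l-\kappa_2),$$

these inequalities force $0\le l\le l^*$. On that interval $\alpha_1$ increases with $l$, so (2.4) gives $0\le\alpha_1\le b/p-l^*\le-l^*/2$. Hence $l^*=l=0$, contrary to the hypothesis. ∎

**Lemma 2.6.** *If $\nu_1=\nu_2=\nu$ and $0<|l_\infty|<\infty$, then $A>0$ for all large $p$.*

*Proof.* By symmetry let $l_\infty>0$. In this proof $l$, $\lambda$ and $\kappa=1/(1-\nu)$ denote limits. Note that $b=o(p)$. For $a=(a_1,a_2)\in(0,\infty)^2$ put

$$\psi(y)=y-1-\log y,\qquad J(a)=\frac{1-\nu}{\nu}\{\psi(\kappa/a_1)+\psi(\kappa/a_2)\},\qquad D=\lambda a_1-a_2.$$

Let $I(y)=\psi(l/y)$ for $y>l$, and $I(y)=0$ otherwise. By Stirling's formula, the density of the random vector $a$ is $\exp\{-pJ(a)/2+o(p)\}$, uniformly on compact sets. We show that $\mathrm P(1|2)$ is exponentially smaller than $1-\mathrm P(2|1)$.

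*Step 1: a lower bound for $1-\mathrm P(2|1)$.* Fix a point $a$, and take $y\in(0,1]$ with $yD/\lambda<l$. By (2.2),

$$\mathrm P_1\{s\le yp,\ t>(1-2\varepsilon)yp/\lambda\}\ge\mathrm P\{(1-\varepsilon)yp<\chi^2_p\le yp\}=e^{-p\psi(y)/2+o(p)}.$$

Suppose also that the random $a_i$ are within $\varepsilon$ of the fixed values, that $|\boldsymbol\xi_i|^2\le2p$, and that $|Z|\le\varepsilon p$. Then $Q/p\le yD/\lambda-l+O(\varepsilon)<0$ for small $\varepsilon$. Optimizing over $y$, we obtain

$$\liminf\frac2p\log\{1-\mathrm P(2|1)\}\ge-\{I(D/\lambda)+J(a)\}\quad\text{for every }a.\tag{2.12}$$

*Step 2: an upper bound for $\mathrm P(1|2)$.* Under $\Pi_2$, restrict to the event

$$a_i\in[1/B,B],\qquad t\le Bp,\qquad|\boldsymbol\xi_i|^2\le Bp,\qquad|Z|\le\varepsilon p.$$

For any prescribed $K$, its complement has probability at most $e^{-Kp}$ when $B$ and $p$ are large. On this event, $Q\le0$ implies $s=O(p)$, and hence $a_1s-a_2t\le(l+2\varepsilon)p$.

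For $r>0$ and $0\le z\le1$, the quadratic function $zrs+(1-z)t$ of $\boldsymbol x$ is nonnegative. Gaussian integration and Minkowski's determinant inequality therefore give

$$\mathrm E_2e^{-z(rs-t)/2}\le|\Sigma_2|^{-1/2}\,|zr\Sigma_1^{-1}+(1-z)\Sigma_2^{-1}|^{-1/2}\le(1-z+zre^{L/p})^{-p/2}.$$

Apply Markov's inequality given $a$, with $r=a_1/a_2$, and then integrate over $a$. Letting $\varepsilon\to0$ and $K\to\infty$ yields

$$\limsup\frac2p\log\mathrm P(1|2)\le-\min_a\{I_2(a)+J(a)\},\tag{2.13}$$

where

$$I_2(a)=\max_{0\le z\le1}\{\log(1+zD/a_2)-zl/a_2\}.$$

The minimum is attained at some $a^*$, because $I_2$ is continuous and nonnegative and $J$ has compact sublevel sets.

*Step 3: comparison of the exponents.* Maximizing over all $z\ge0$ would give $I(D)$, so $I_2\le I(D)$. The maximand is concave in $z$. Its derivative at $z=1$ is positive exactly on the open set

$$\mathcal U=\{a:\ a_2D>l\lambda a_1\}.$$

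Thus $I_2=I(D)$ outside $\mathcal U$. On $\mathcal U$ the maximum is at $z=1$, and

$$\nu(I_2+J)=\frac1{a_1}+\log a_1+\frac{1-\nu l}{a_2}+(1-2\nu)\log a_2+\text{const}.$$

Suppose that this function has a local minimum in $\mathcal U$. Then $a_1=1$ and $(1-2\nu)a_2=1-\nu l$. Also $\nu\le1/2$, since otherwise the function is strictly concave in $1/a_2$. Membership of $\mathcal U$ now reads

$$a_2(\lambda-a_2)>\lambda l,\tag{2.14}$$

which implies $a_2>l$ and $\lambda>4l$. By convexity, $e^l<4l$ on $[\log2,2]$, so either $l>2$ or $\lambda<2$. In particular $l\ne2$. Hence $\nu<1/2$ and $a_2=(1-\nu l)/(1-2\nu)$.

- If $l>2$, then $a_2<1<l$, a contradiction.
- If $\lambda<2$, then $a_2>1>\lambda/2$. Hence $a_2(\lambda-a_2)<\lambda-1<\lambda l$, contrary to (2.14).

Therefore $a^*\notin\mathcal U$.

Next, $D>l$ at $a^*$. Otherwise $0\le I_2(a)\le I(D)=O(|a-a^*|^2)$ near $a^*$, so $a^*$ would be the stationary point $(\kappa,\kappa)$ of $J$. But there $D=\kappa(\lambda-1)>l$.

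It follows that $I_2(a^*)=I(D)>I(D/\lambda)$ at $a^*$. Comparing (2.13) with (2.12) at $a^*$ proves the lemma. ∎

### 2.4. The sign of the advantage

**Theorem 2.1.** *There is $p_0=p_0(\nu_0)$ with the following property. Let $p\ge p_0$ and assume (2.1). Then*

$$\mathrm P(2|1)+\mathrm P(1|2)<1\quad\text{for every pair of distinct normal populations}$$

*if and only if $N_1=N_2$. If $N_1\ne N_2$, the sum exceeds $1$ for some pair.*

The next theorem locates the failure. The condition $0<L/b<1$ says that $\mathrm E\log(|S_2|/|S_1|)=L-b$ and $\log(|\Sigma_2|/|\Sigma_1|)=L$ have opposite signs.

**Theorem 2.2.** *Fix $\varepsilon>0$. Let $p\to\infty$ under (2.1), with $N_1\ne N_2$. For all large $p$ the following hold.*

(i) *Every pair with $\boldsymbol\mu_1=\boldsymbol\mu_2$, proportional covariance matrices and $0<L/b\le1-\varepsilon$ has $A<0$.*

(ii) *If $N_1-N_2=o(p)$, every pair of normal populations with $L/b<0$ or $L/b\ge1+\varepsilon$ has $A>0$.*

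*Proof of Theorems 2.1 and 2.2.* By (2.4), $\Delta_0\asymp|L|+|b|$. If $0<L/b\le1-\varepsilon$, then $|l|<1$, and (2.7) gives $A_0(l)<0$ for large $p$, uniformly in the sample sizes. This proves Theorem 2.2(i) and the assertion of Theorem 2.1 for $N_1\neq N_2$.

Suppose that $N_1=N_2$ and $L=0$. Then $G-1/2$ has the sign of $s-t$. So does the difference $f_2-f_1$ of the population densities. For distinct populations, therefore,

$$A=\int(f_2-f_1)(G-\tfrac12)\,d\boldsymbol x>0.$$

If either remaining assertion failed, there would be a sequence of problems satisfying its hypotheses with $p\to\infty$, $L\ne0$ and $A\le0$. Pass to a subsequence on which $p/n_i$ and $l$ have limits. Here $\nu_1=\nu_2$, so Lemmas 2.5 and 2.6 force $l\to0$. Thus $\Delta_0=o(p)$, and (2.8) gives $\bar g\ge e^{-o(p)}$.

In each of the cases $b=0$, $L/b<0$ and $L/b\ge1+\varepsilon$, we have $L(L-b)\ge c_\varepsilon|L|\Delta_0$ with $c_\varepsilon>0$. Lemmas 2.3 and 2.4 now give

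$$A\ge l^2\{\tfrac12c_\varepsilon p\,\bar g-e^{-cp}\}>0$$

for large $p$, a contradiction. ∎

### 2.5. The worst case for unequal sample sizes

For given $p,N_1,N_2$, let

$$\mathcal E=\sup\{\mathrm P(2|1)+\mathrm P(1|2)-1\},$$

where the supremum is over all pairs of normal populations. Identical populations show that $\mathcal E\ge0$.

**Theorem 2.3.** *Let $p\to\infty$ under (2.1).*

(i) *Suppose that $p/n_i\to\nu$ and $(N_1-N_2)/\sqrt p\to\tau\in\mathbf R$. Put $\kappa=1/(1-\nu)$, $\rho=\rho(\nu)$ and $\sigma=2\kappa\sqrt{\kappa-1}$. Then*

$$\sqrt p\,\mathcal E\to\omega(\nu,\tau)=\max_{y\in\mathbf R}\ \frac{y(\rho\tau-y)}{\sigma}\,\phi\!\left(\frac{(\kappa-1)y-\{(\kappa-1)^2-\rho\}\tau}{\sigma}\right).\tag{2.15}$$

*The limit is positive exactly when $\tau\neq0$, and it is attained by proportional pairs.*

(ii) *If $|N_1-N_2|/\sqrt p\to\infty$, then $\sqrt p\,\mathcal E\to0$.*

*In particular, $\mathcal E\le Cp^{-1/2}$ under (2.1).*

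*Proof.* In case (i), first take proportional pairs with $L/\sqrt p\to y$. By (2.3),

$$b/\sqrt p\to\rho\tau,\qquad\sqrt p\,(\kappa_1-\kappa_2)\to-(\kappa-1)^2\tau.$$

In (2.8) we have $R/p\to1$ in probability. Hence $v/p\to\sigma^2$ and

$$M/\sqrt p\to(\kappa-1)y-\{(\kappa-1)^2-\rho\}\tau.$$

By (2.7), Lemma 2.2(i) and bounded convergence, $-\sqrt pA_0(l)$ tends to the function maximized in (2.15). This gives the lower bound in (i).

For the upper bounds, take any sequence of populations with $A<0$, and pass to a subsequence as in Section 2.3. By symmetry assume $n_1\ge n_2$. Since $-A$ is at most either misclassification probability, Lemma 2.5 leaves only the case $\nu_1=\nu_2$, $l\to0$. There Theorems 2.1 and 2.2(ii) give $n_1>n_2$ and $0\le L\le\{1+o(1)\}b$, and Lemma 2.4 gives

$$-A\le-A_0(l)+e^{-cp}.$$

In case (i), $L/\sqrt p$ is bounded, so the first paragraph applies along a further subsequence.

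In case (ii), $b^2/p\to\infty$. Apart from an exponentially small contribution, we may assume $t\ge0.8p$ in (2.8). By (2.4) we have $0\le l\le l^*$, and so $\kappa_2-\kappa_1e^l\ge l^*-l$. Using (2.4) again,

$$M=t(\kappa_1e^l-\kappa_2)+b-L\le b-0.8\,pl^*\le-b/2.$$

Lemma 2.2(i) and (2.7) yield $\sqrt p\,|A_0(l)|\le C(b^2/p)e^{-cb^2/p}+o(1)\to0$.

The last assertion follows from (i) and (ii) by taking subsequences. ∎

## 3. Examples and comments

### 3.1. Equal sample sizes

The simulations of [7] use $N_1=N_2=1.5p$, for which $\kappa_i\to3$. For a proportional pair with fixed $\lambda$, Lemma 2.1 shows that $Q/p$ concentrates exponentially fast at $\alpha_i$ under $\Pi_i$. For $1<\lambda\le16$, both limits

$$3(1-1/\lambda)-\log\lambda\qquad\text{and}\qquad3(\lambda-1)-\log\lambda$$

are positive. Hence $\mathrm P(2|1)\to1$ and $\mathrm P(1|2)\to0$, although both errors of the rule with known parameters tend to zero. The advantage is then exponentially small, and Theorem 2.1 says that it is still positive.

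### 3.2. The size of the excess

Put $\beta_0=(\kappa-1)^2-\rho$ and $\beta_1=(\kappa-1)^2-\kappa\rho$, and substitute $y=w\rho\tau$ in (2.15). We have

$$\max_zz^2\phi(z)=\frac2{e\sqrt{2\pi}},\qquad\max_{0\le w\le1}\frac{w(1-w)}{\{\beta_0(1-w)+\beta_1w\}^2}=\frac1{4\beta_0\beta_1}.$$

It follows that

$$\max_\tau\omega(\nu,\tau)=\frac{\rho^2\sigma}{2e\sqrt{2\pi}\,\beta_0\beta_1}.$$

For $\nu=1/3,\ 1/2,\ 2/3$ this is approximately $0.032,\ 0.022,\ 0.012$. So the SQDF with cut-off zero is asymptotically never much worse than guessing, even for the least favourable populations and imbalance.

### 3.3. Other cut-offs

This protection depends on the cut-off. Let $\nu_1<\nu_2$, and let $\kappa_i,\alpha_i$ denote limits. For a proportional pair with $1<\lambda<\kappa_2/\kappa_1$, the proof of Lemma 2.5 gives $\alpha_2<\alpha_1<0$. The scores of the two populations are therefore separated in the wrong order. A cut-off $p\alpha$ with $\alpha_2<\alpha<\alpha_1$ makes both misclassification probabilities tend to $1$. The cut-off zero escapes only because it lies above both groups of scores.

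### 3.4. Limitations

The proof gives no explicit value of $p_0$, and it does not cover $p/n_i\to0$ or $p/n_i\to1$. We do not know whether equal sample sizes guarantee $A>0$ for every $p\ge1$ and every $N_1=N_2>p$.

## A. Appendix – Local estimates

**Proof of (2.5).** The variable $Z$ is a sum of $2(p-1)$ independent centred variables $\pm\log\chi_k^2$ with $k\asymp p$, and

$$\mathrm E(\chi^2_k)^z=2^z\,\Gamma(k/2+z)/\Gamma(k/2).$$

Since $(\log\Gamma)''(y)=O(1/y)$, we get $\mathrm Ee^{\pm KZ}\le C_K$. For $y\asymp p$,

$$\frac{|\Gamma(y+i\theta)|^2}{\Gamma(y)^2}=\prod_{j\ge0}\Big\{1+\frac{\theta^2}{(y+j)^2}\Big\}^{-1}\le(1+c\theta^2/p^2)^{-p}.$$

Thus

$$|\mathrm Ee^{(\pm K+i\theta)Z}|\le C_K(1+c\theta^2/p^2)^{-p(p-1)}\le C_K'(1+\theta^2)^{-2}.$$

Fourier inversion of $e^{\pm Ky}q(y)$ and of its derivative gives (2.5). ∎

In the rest of the Appendix, $s,t,L$ are as in Lemma 2.2, so that $|M|\le C\Delta\le C'p$. By Stirling's formula, the density $\gamma_i$ of $V_i$ satisfies

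$$\gamma_i(y)=\{1+o(1)\}\frac{\sqrt{m_i}}{2\sqrt\pi\,y}\exp\{-m_i\psi(y/m_i)/2\}\tag{A.1}$$

uniformly in $y>0$, where $\psi(y)=y-1-\log y$. We also use

$$\frac{\partial Y}{\partial V_1}=-\frac{a_1\hat s-1}{V_1},\qquad\frac{\partial Y}{\partial V_2}=\frac{a_2\hat t-1}{V_2}.\tag{A.2}$$

**Proof of Lemma 2.2(i).** *Lower bound.* The quantity $g$ is the density of $Y-Z$ at zero. Suppose $M\le0$; otherwise interchange the roles of $V_1$ and $V_2$. Condition on all variables except $V_1$, within the event

$$|\boldsymbol\xi_i|^2\le2p,\qquad|V_2-m_2|\le\sqrt p,\qquad|Z|\le\sqrt p,$$

which has probability at least $c$. Then $Y-Z$ has a zero at $a_1=\kappa_1+|M|/s+O(p^{-1/2})$. At this zero,

$$V_1\asymp p,\qquad|V_1-m_1|\le C(|M|+\sqrt p),\qquad|\partial Y/\partial V_1|\le C.$$

The lower bound follows from (A.1). In particular $g\ge e^{-Cp}$.

*Truncation.* Let $\Omega=\{1/B'\le a_i\le B',\ |\boldsymbol\xi_i|^2\le B'p\ (i=1,2)\}$. Every integrand below has a second moment bounded by a power of $p$. By the Cauchy–Schwarz inequality, we can fix $B'$ so large that $\Omega^c$ contributes at most $e^{-p}g$ to each expectation.

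On $\Omega$ we have

$$Y=M+(a_1-\kappa_1)s-(a_2-\kappa_2)t+O(\sqrt p).$$

The derivatives (A.2) have constant signs there, and absolute values of order one. Consequently, integration over either $V_i$ alone gives $Y$ a subprobability density bounded by $Cp^{-1/2}$.

*Upper bound.* The last remark gives $g\le Cp^{-1/2}$. If $|M|\ge C\sqrt p$ with $C$ large, then on $\Omega$ either $|Y|\ge|M|/2$, or $|a_i-\kappa_i|\ge c|M|/p$ for some $i$. The first event contributes at most $Ce^{-|M|/2}$ by (2.5). The second has probability at most $Ce^{-cM^2/p}$, and integration over the other $V_j$ supplies the factor $Cp^{-1/2}$. This proves the upper bound.

*Local limit.* We prove a weighted version, which is also needed for (ii). Let $|h(y)|\le Ce^{-|y|}$. Let $w$ be a fixed polynomial in $a_i$ and $\log a_i$, and let $T$ be a function of $(\boldsymbol\xi_1,\boldsymbol\xi_2)$ with $\mathrm ET^2\le C$. Then

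$$\mathrm E[h(Y)w(a)T]=v^{-1/2}\phi(M/\sqrt v)\,w(\kappa_1,\kappa_2)\,\mathrm E[T]\int h+o(p^{-1/2}).\tag{A.3}$$

To see this, integrate first over $V_1$ on $\Omega$. The resulting density of $Y$, weighted by $w$, is $O(p^{-1/2})$. We may therefore restrict to $|\xi_{11}|+|\xi_{21}|\le p^{1/4}$, where $\hat s-s$ and $\hat t-t$ are $o(\sqrt p)$.

By (A.1) and (A.2), the weighted density is then, uniformly up to $o(p^{-1/2})$, equal to $w(\kappa_1,a_2)$ times the normal density with mean $M-(a_2-\kappa_2)t$ and variance $2\kappa_1^2s^2/m_1$. This normal density has derivative $O(1/p)$. Its integral against $h$ is thus its value at zero times $\int h$, up to $O(1/p)$. The central limit theorem for $V_2$ now gives (A.3). Taking $h=q$ and $w=T=1$ completes (i). ∎

**Proof of Lemma 2.2(ii).** Put

$$r_1=\sqrt{s/N_1}\,\xi_{11}-|\boldsymbol\xi_1|^2/N_1,\qquad r_2=\sqrt{t/N_2}\,\xi_{21}-|\boldsymbol\xi_2|^2/N_2.$$

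Then $s\,\partial\hat s/\partial s=\hat s+r_1$ and $t\,\partial\hat t/\partial t=\hat t+r_2$. Differentiating under the expectation gives the exact identity

$$sG_s+tG_t=(L-b)g+\mathrm E[q(Y)\Xi],\qquad\Xi=Y+U+a_1r_1-a_2r_2.$$

We show that $\mathrm E[q(Y)\Xi]=o(1)\Delta g$ in each of three ranges.

*The range $\Delta\ge p^{1/4}$.* On $\Omega$ we have $|\Xi|\le|Y|+C(1+|\xi_{11}|+|\xi_{21}|)$. By (2.5), $\mathrm E[q(Y)e^{2K|\Xi|};\Omega]\le C_K$ for every fixed $K\ge1$. Hence, for $\varepsilon>0$,

$$\mathrm E[q(Y)|\Xi|;\Omega]\le\varepsilon\Delta g+C_Ke^{-K\varepsilon\Delta}.$$

By (i), $g\ge cp^{-1/2}e^{-C\Delta}$. Choosing $K\varepsilon\ge C+1$ makes the last term $o(g)$. Since $\varepsilon$ is arbitrary, the claim follows.

*The range $1\le\Delta<p^{1/4}$.* Here $g\asymp p^{-1/2}$. Apply (A.3) with $h(y)=yq(y)$, whose integral is $\mathrm EZ=0$, and with $h=q$. At $a=(\kappa_1,\kappa_2)$ we have $U=o(1)$. Also

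$$\kappa_1\mathrm Er_1-\kappa_2\mathrm Er_2=-\kappa_1p/N_1+\kappa_2p/N_2=o(1).$$

Thus $\mathrm E[q(Y)\Xi]=o(g)$.

*The range $\Delta<1$.* Here $n_1=n_2$, the density $q$ is even, and $g\asymp p^{-1/2}$. At $s=t$, $L=0$, interchanging the two samples changes the signs of $Y$ and $\Xi$. So $\mathrm E[q(Y)\Xi]=0$ there.

Let $\partial$ denote differentiation in $s$ or in $L$. With $h(y)=yq(y)$,

$$\partial\{q(Y)\Xi\}=\{h'(Y)+q'(Y)(U+a_1r_1-a_2r_2)\}\,\partial Y+q(Y)\,a_1\,\partial r_1.$$

Since $\int h'=\int q'=0$ and $\mathrm E\,\partial r_1=0$, formula (A.3) shows that the expectation of the right side is $o(p^{-1/2})$. The mean value theorem gives $\mathrm E[q(Y)\Xi]=o(1)\Delta g$. ∎

**Proof of Lemma 2.2(iii).** We have

$$G_s=\mathrm E[q(Y)Y_s],\qquad G_t=\mathrm E[q(Y)Y_t],\qquad G_{st}=\mathrm E[q'(Y)Y_sY_t],$$

where $Y_s=a_1(1-\xi_{11}/\sqrt{N_1s})$ and $Y_t=-a_2(1-\xi_{21}/\sqrt{N_2t})$. For $0<\varepsilon<1/4$, let

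$$\Omega_\varepsilon=\{|V_i-m_i|\le\varepsilon m_i,\ |\boldsymbol\xi_i|^2\le2p\ (i=1,2)\}.$$

The complement of $\Omega_\varepsilon$ contributes at most $p^Ce^{-c\varepsilon^2p}$ to each expectation. By (i), this is $o(g)$ when $\Delta\le\delta_0p$ and $\delta_0$ is small enough in terms of $\varepsilon$. On $\Omega_\varepsilon$ both $Y_s$ and $-Y_t$ are at least $1/2$. Hence

$$\min(G_s,-G_t)\ge g/3.$$

For $G_{st}$, integrate by parts in $V_1$ over $|V_1-m_1|\le\varepsilon m_1$. By (A.1), the boundary terms are again $o(g)$. On this interval

$$\gamma_1'/\gamma_1=(m_1-2-V_1)/(2V_1)=O(\varepsilon+1/p),$$

while $Y_s$ and $\partial Y/\partial V_1$ have logarithmic derivatives $O(1/p)$. Therefore

$$\left|\frac{\partial}{\partial V_1}\,\frac{Y_sY_t\,\gamma_1}{\partial Y/\partial V_1}\right|\le C(\varepsilon+1/p)\,\gamma_1,$$

with $C$ independent of $\varepsilon$. It follows that $|G_{st}|\le\{C\varepsilon+o(1)\}g$. This is at most $g/6$ once $\varepsilon$ is small and $p$ is large. ∎
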